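# RaSGD: Tight Time Bounds for Reproducing Small-Step Synchronous SGD on Smooth I.I.D. Losses Using Replayed Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous mini-batch SGD waits for the network at each of its $K$ steps. Delayed averaging removes the wait but changes the iterates. We determine how much waiting is necessary when the synchronous updates must be kept. Suppose that $2\le M\le K$ workers hold i.i.d., $L$-smooth, $\rho$-weakly convex losses, that a gradient takes one time unit, and that a message of any size takes $d$ units. For large $K$ and learning rates with $1/K\le\eta L\le K^{-\delta}$, the optimal worst-case time for reproducing every step, with gradient error at most $K^{-h}$ times the noise level ($h\ge5$), is

$$\Theta_\delta\Big(\min\Big\{Kd,\ \ h(K+d)+\frac{d\,\eta\rho K}{\log K}\Big\}\Big).$$

The lower bound holds in high dimension for all randomized algorithms whose workers query only their own losses. It is attained by the faster of synchronous SGD and a new algorithm, RaSGD (Local SGD with Replayed Averaging). For convex losses and fixed $h$ and $\delta$, RaSGD needs a constant expected number of network exchanges for the entire run, whereas methods without local steps need $\Omega(\sqrt{\eta LK})$.

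## I. Introduction

Data-parallel training splits each mini-batch among many workers. After every step the workers average their gradients, and the next step cannot begin until the average arrives. If the network delay equals $d$ gradient computations, then $K$ steps take time $K(1+d)$.

Zhou et al. [1] proposed DaSGD to remove this cost. Its workers keep taking local steps while an average is in transit, and merge the average when it arrives. The goal is to obtain the result of synchronous training in the time of its computation alone. However, DaSGD follows a different recursion from synchronous SGD. Convergence, accuracy and the choice of hyper-parameters must therefore be examined again.

This paper studies the goal in its strong form. We ask how quickly a cluster can produce the synchronous run itself, on the same samples and with the same learning rate, up to errors comparable to rounding. Parallel-in-time methods address this task, but known lower bounds force $\Omega(\sqrt{\eta LK})$ exchanges on any method that only evaluates a batch of gradients between exchanges. This holds even for convex losses (Section II-C).

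We show that two features of the setting of [1], local steps and identically distributed data, remove this barrier. One worker runs ahead on its own samples. The other workers evaluate their gradients along its path, and it then replays the same steps with a correction. The corrections form a martingale difference sequence, so their errors do not accumulate coherently. For convex losses, each replay multiplies the mean-square error of the corrections by about $\eta L$, regardless of the length of the path.

Our contributions, all for $L$-smooth and $\rho$-weakly convex losses, are as follows.

- **An algorithm.** RaSGD always returns a run that meets the requested tolerance. For exchangeable workers, $\eta L\le K^{-\delta}$ and polynomially small tolerance, it uses $O(K)$ gradients per worker and $O(1+\eta\rho K/\log K)$ exchanges in expectation (Theorem 1).
- **A matching lower bound.** In the parameter range of the abstract, no algorithm improves on the faster of RaSGD and synchronous SGD by more than a factor depending on $\delta$. The hard instances are high-dimensional and i.i.d., and their distribution may be known (Theorem 2).
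- **The largest delay that can be absorbed.** In that range and at fixed polynomial precision, time $O(K)$ is possible if and only if $d=O(\min\{K,\log K/(\eta\rho)\})$. The threshold depends on the negative curvature $\rho$ and not on $L$ (Corollary 1).
- **Vanishing overhead at lower precision.** For i.i.d. data, a variant runs in time $(1+o(1))K$ and has the standard convergence bound of synchronous SGD with the same leading constants. It requires $d=o(\min\{K,1/(\eta\rho)\})$, a small learning rate and a bandwidth condition (Theorem 3 and Corollary 2).

Section II gives the model and related work. Section III presents RaSGD, and Section IV gives the lower bound. Section V accounts for bandwidth, Section VI discusses design choices and limitations, and Section VII concludes. The theorems are proved in the Appendix.

## II. Background and Related Work

### A. Stochastic Gradient Descent

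At step $k\in\{0,\dots,K-1\}$, worker $m\in\{1,\dots,M\}$ holds the loss $f_k^{(m)}:\mathbb R^n\to\mathbb R$ of its local batch. Write $g_k^{(m)}=\nabla f_k^{(m)}$ and $\bar g_k=\frac1M\sum_m g_k^{(m)}$. Synchronous SGD is

$$x_{k+1}=x_k-\eta\,\bar g_k(x_k).\tag{1}$$

Let $\sigma>0$ be the noise level defined in Section III-C. We call $\hat x_0,\dots,\hat x_K$ an **$\varepsilon$-run** if $\hat x_0=x_0$ and

$$\|\hat x_{k+1}-\hat x_k+\eta\,\bar g_k(\hat x_k)\|\le\varepsilon\eta\sigma\qquad\text{for all }k<K.\tag{2}$$

An $\varepsilon$-run is thus synchronous SGD with each averaged gradient perturbed by at most $\varepsilon\sigma$. For convex losses and $\eta L\le2$, the map in (1) is nonexpansive, so also $\|\hat x_k-x_k\|\le k\varepsilon\eta\sigma$. For nonconvex losses, (2) is a guarantee on each step, as in finite-precision arithmetic.

### B. Distributed Training Process with Delay

Time is divided into slots. In one slot, each worker may obtain the value and gradient of one of its own losses at any point. Losses may be queried repeatedly and in any order, and they are accessible only through these queries.

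A message sent at the end of slot $t$ can be used by other workers from slot $t+d+1$ on, where $d\ge1$ is an integer. Message sizes and other computations are unrestricted, and shared randomness is allowed. Worker 1 gives the output. An output at time $T$ may use everything available to worker 1 at the start of slot $T+1$.

### C. Communication Efficient SGD Algorithms

*1) Local SGD and delayed averaging.* Local SGD averages models periodically [2]. DaSGD [1], Overlap Local-SGD [3], delayed gradient averaging [4], LOSCAR-SGD [5] and LACCO [6] also overlap averaging with computation. Their analyses bound the optimization error of the modified recursion. They do not provide (2).

*2) Variance reduction.* Correcting a local gradient by a global gradient at a reference point is the idea behind SVRG [7] and DANE [8]. It leads to distributed optimization in few rounds, for convex [9] and weakly convex [10] problems. We use the same correction, with a reference point that changes at every step and with the whole random path (1) as the target.

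*3) Parallel-in-time methods.* RaSGD has the predictor-corrector form of parareal [11], with one worker's samples as the coarse model. Multigrid in time has been applied to gradient descent [12], and Picard iteration to Langevin sampling [13]. When the update is linear in the model, local runs can be combined through matrices [14]. The connection between dynamical stability and time parallelism appears in [15], [16]. Our contraction argument is a discrete relative of the fixed-point iteration on the noise coefficient used for stochastic equations with monotone drift [17].

*4) Lower bounds.* On a smooth convex function, $K$ gradient steps reach error $O(D^2/(\eta K))$, where $D$ is the initial distance to a minimizer. In high dimension, $R$ batches of parallel queries cannot guarantee error below order $LD^2/R^2$ [18]. Accurate reproduction without dependent local steps therefore needs $R=\Omega(\sqrt{\eta LK})$. The same barrier applies to span-type methods with local steps when workers hold unrelated functions [19].

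The lower bound of [20] allows local steps and identical distributions. It does not apply here, because its oracle does not provide reusable smooth sample losses. Our lower bound instead embeds pointer chasing [21] in SGD.

## III. RaSGD

### A. Update Flow

RaSGD divides the $K$ steps into consecutive windows of $W$ steps, the last of which may be shorter. Each window starts at the last point accepted in the preceding window. The window is processed in *passes*, each with three stages.

1. **Local sweep.** Worker 1 runs through the window on its own losses, adding a stored correction to each gradient. The corrections are initially zero.
2. **Averaging.** Worker 1 broadcasts its path. Every worker evaluates its step-$k$ gradient at the $k$-th point of the path, and the averages are returned to worker 1.
3. **Check.** Worker 1 recomputes the corrections. If none has changed by more than $\varepsilon\sigma$, it accepts the path. Otherwise it starts another pass.

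DaSGD merges a late average into the current model. RaSGD inserts each late average at the step to which it belongs and replays the steps that follow.

### B. Execution Time

A pass over $W$ steps takes time $2W+2d$. It contains one *exchange*, meaning one broadcast and one reduction. Each worker performs $O(1)$ vector operations per gradient, apart from these two collectives.

### C. Convergence Analysis

*1) Update rule.* Let $c^0_k=0$. Pass $r\ge1$ begins at the starting point of the window and computes

$$y^r_{k+1}=y^r_k-\eta\big(g_k^{(1)}(y_k^r)+c_k^{r-1}\big),\qquad c_k^r=\bar g_k(y_k^r)-g_k^{(1)}(y_k^r).\tag{3}$$

These equations give

$$y^r_{k+1}-y^r_k+\eta\,\bar g_k(y^r_k)=\eta\,(c^r_k-c^{r-1}_k).\tag{4}$$

The check in stage 3 is therefore exactly condition (2).

*2) Assumptions.* Let $\mathcal F_k$ be generated by the losses of the steps before $k$.

- **A1 (curvature).** Every loss $f$ has an $L$-Lipschitz gradient, and $f+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.
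- **A2 (exchangeable workers).** The conditional law of $(f_k^{(1)},\dots,f_k^{(M)})$ given $\mathcal F_k$ is invariant under permutations.
- **A3 (bounded variance).** Under this conditional law, $\mathbb E\|g_k^{(1)}(x)-\bar g_k(x)\|^2\le\sigma^2$ for every $x$.

Convex losses have $\rho=0$, and $\rho=L$ allows all $L$-smooth losses.

In the **i.i.d. case**, all losses are independent copies of one random loss with mean $F$, and its gradient is unbiased with variance at most $\sigma^2$. Then A2 and A3 hold. Assumption A2 also holds for any fixed sequence of mini-batches, provided the $M$ parts of each are dealt to the workers in a fresh random order.

*3) Convergence rate.* Logarithms are natural, and $1/0=\infty$.

**Theorem 1 (Execution time of RaSGD).** *Assume A1–A3, $\eta L\le1/4$ and $0<\varepsilon\le1$. Set*

$$\kappa=\frac{\eta L}{1-\eta L},\quad \Lambda=\log\frac1\kappa,\quad P=1+\frac{\log(K/\varepsilon^2)}{\Lambda},\quad W=\min\Big\{K,\Big\lceil\frac{P\Lambda}{4\eta\rho}\Big\rceil\Big\}.$$

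*RaSGD terminates almost surely and returns an $\varepsilon$-run. Its expected number of exchanges is at most $5P+20\eta\rho K/\Lambda$, and its time satisfies*

$$\mathbb E\,T\le10P(K+d)+\frac{40\,d\,\eta\rho K}{\Lambda}.$$

These bounds do not depend on the dimension or on $M$. Since $\kappa\le\sqrt{\eta L}$, the conditions $\eta L\le K^{-\delta}$ and $\varepsilon=K^{-h}$ give

$$\Lambda\ge\tfrac\delta2\log K,\qquad P\le1+\frac{4h+2}{\delta}.\tag{5}$$

For example, take convex losses, a fixed $h$, and the learning rate $\eta=A/\sqrt K$ used in [1]. The expected number of exchanges then stays bounded as $K\to\infty$.

## IV. Limits on Execution Time

Define

$$T^\star=\min\Big\{Kd,\ \ h(K+d)+\frac{d\,\eta\rho K}{\log K}\Big\}.$$

**Theorem 2 (Lower bound).** *There are absolute constants $C$ and $K_0$ with the following property. Let $K\ge K_0$, $2\le M\le K$, $d\ge1$, $1/K\le\eta L\le1$, $0\le\rho\le L$, $\sigma>0$, and $\varepsilon=K^{-h}$ with $h\ge5$. In some finite dimension there is an i.i.d. instance satisfying A1 on which every randomized algorithm of Section II-B that stops by time $T^\star/C$ returns an $\varepsilon$-run with probability at most $1/10$. The algorithm may know the distribution of the losses.*

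Synchronous SGD takes time $K(1+d)\le2Kd$. Combining this with Theorems 1 and 2 and with (5) gives the main result.

**Corollary 1 (Optimal time).** *Fix $\delta\in(0,1)$. Under the conditions of Theorem 2, suppose also that $\eta L\le K^{-\delta}\le1/4$. Among algorithms that always return an $\varepsilon$-run, the optimal expected time, in the worst case over dimensions and i.i.d. instances satisfying A1, is $\Theta_\delta(T^\star)$. For fixed $h$, this is $O(K)$ if and only if*

$$d=O\Big(\min\Big\{K,\ \frac{\log K}{\eta\rho}\Big\}\Big).$$

The last statement uses $\eta\rho\le1$, which makes $T^\star$ of order $K+d+d\eta\rho K/\log K$ for fixed $h$.

Each term has its own cause. Precision $K^{-h}$ exposes interactions that pass between workers about $h$ times, which costs $hd$. Such interactions can occur at any steps, so an algorithm that does not wait at most steps must evaluate a typical loss about $h$ times. Finally, negative curvature can amplify the effect of one sample to constant size in about $\log K/(\eta\rho)$ steps, and each amplification forces another wait.

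## V. System Performance Evaluation

Theorem 2 shows that high precision has a computational cost. We now show that the overhead can vanish if the perturbation only has to be negligible relative to the mini-batch noise.

### A. Analytical Model with Limited Bandwidth

In this section, a broadcast or reduction of $J$ model-sized vectors takes time $d+Jt_c$. Group the steps into blocks of length $\tau$, where $\tau$ divides $K$. Let $G_j$ be the mean gradient of the $M\tau$ losses in block $j$. Set

$$\gamma=\eta\tau,\qquad \nu=\frac{\gamma L}{1-\gamma L},\qquad \tau_0=\lceil\tau\sqrt\nu\,\rceil,\qquad R=1+\Big\lceil\frac{\log(M\tau)}{\log(1/\nu)}\Big\rceil.$$

*Block RaSGD* applies (3) with one step of size $\gamma$ per block, in windows of $\min\{K/\tau,\lceil1/(4\gamma\rho)\rceil\}$ blocks. The local sweep uses only the first loss of worker 1 in each block.

Each window receives exactly $R$ passes. The first $R-1$ passes average the first $\tau_0$ losses of each worker in each block, and the last pass averages all $\tau$. One further local sweep produces the output. The use of cheap preliminary levels follows the idea of multilevel Monte Carlo [22].

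### B. Performance

**Theorem 3 (Block RaSGD).** *Consider the i.i.d. case with A1, $F\ge F_{\inf}$ and $\gamma L\le1/4$. Block RaSGD takes time at most*

$$K\Big(1+R\sqrt\nu+\frac{2R(1+t_c)}{\tau}\Big)+2Rd\,(1+4\eta\rho K).$$

*Its output satisfies $\hat x_{j+1}=\hat x_j-\gamma(G_j(\hat x_j)+\zeta_j)$, where $\zeta_j$ has mean zero given the earlier blocks, and*

$$\frac\tau K\sum_{j<K/\tau}\mathbb E\|\zeta_j\|^2\le6\sqrt\nu\,\frac{\sigma^2}{M\tau}.$$

*Moreover,*

$$\frac\tau K\sum_{j<K/\tau}\mathbb E\|\nabla F(\hat x_j)\|^2\le\frac1{1-\gamma L/2}\left[\frac{F(x_0)-F_{\inf}}{\eta K}+(1+3\nu^{1/4})^2\,\frac{\eta L\sigma^2}{2M}\right].$$

**Corollary 2 (Fully hidden communication).** *Consider the i.i.d. case with A1 and $F\ge F_{\inf}$. Fix $\delta>0$ and let $K\to\infty$ with*

$$M\le K,\qquad \eta LK\ge1,\qquad \eta L(1+t_c)\le K^{-\delta},\qquad d=o\big(\min\{K,1/(\eta\rho)\}\big).$$

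*For a suitable $\tau$, Block RaSGD takes time $(1+o(1))K$, and its expected average squared gradient norm is at most*

$$(1+o(1))\left[\frac{F(x_0)-F_{\inf}}{\eta K}+\frac{\eta L\sigma^2}{2M}\right].$$

To obtain this, take $\tau=\lceil(1+t_c)K^{\delta/2}\rceil=o(K)$ and discard an incomplete last block. Then $\nu=O(K^{-\delta/2})$ and $R=O_\delta(1)$. Up to the factor $1+o(1)$, the result is the standard bound [23] for $K$ steps of synchronous SGD.

## VI. Training System Design Strategies and Discussion

### A. Deal Each Mini-batch at Random

A random assignment of local batches to workers leaves (1) unchanged and guarantees A2. Theorem 1 therefore covers any fixed order of mini-batches and any number of epochs, as long as A1 and A3 hold. Even if the assumptions fail, (4) certifies every accepted path.

### B. Choose the Window from the Negative Curvature

At polynomial precision, Theorem 1 uses windows of order $\min\{K,\log K/(\eta\rho)\}$. A bound on the curvature of the mean loss is also enough, at a modest cost.

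Suppose that the losses are i.i.d. and $L$-smooth, but only $F$ is $\rho$-weakly convex. For $e=x-y$, $u=\nabla f(x)-\nabla f(y)$ and any $L'>0$,

$$\mathbb E\|u\|^2\le L^2\|e\|^2\le L'\,\mathbb E\langle u,e\rangle+(L'\rho+L^2)\|e\|^2.$$

The proof of Theorem 1 uses weak convexity only through the expectation of inequality (6) below. It therefore applies with $L'=1/(4\eta)$ and $\rho'=\rho/2+2\eta L^2$ in place of $L$ and $\rho$. The expected number of exchanges is then $O(1+\log(K/\varepsilon)+\eta\rho K+\eta^2L^2K)$. The last term is constant for $\eta=A/\sqrt K$.

### C. Account for Memory and Scope

RaSGD stores $O(W)$ vectors per worker and communicates, in expectation, $O(P)$ times as many vectors as synchronous SGD. Theorem 1 thus concerns latency. Only the block variant reduces the volume, and we do not claim that its bandwidth condition is optimal.

The constant $L$ is the smoothness of a local batch, which can exceed that of $F$. For constant $\eta L\le1/4$, our upper and lower bounds can differ by a factor $O(\log K)$. We do not treat momentum or adaptive optimizers, and we report no experiments.

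## VII. Conclusion

For smooth i.i.d. losses and polynomially small learning rates, we have determined the time needed to reproduce synchronous SGD to high precision under network delay, up to constant factors. Convex training at fixed polynomial precision needs only a constant expected number of exchanges. Weakly convex training needs one further exchange per $\Theta(\log K/(\eta\rho))$ steps in the worst case, and replaying local steps achieves this rate.

## Appendix: Analysis of RaSGD and of the Lower Bound

### A. The Update Rule as a Contraction

Fix a window, number its steps $0,\dots,W-1$, and condition on all earlier losses. The starting point $y_0$ is then fixed.

Let $\mathcal M$ be the space of square-integrable sequences $c=(c_0,\dots,c_{W-1})$ such that $c_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[c_k\mid\mathcal F_k]=0$. For any square-integrable sequence, write

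$$\|c\|_q^2=\sum_{k<W}q^k\,\mathbb E\|c_k\|^2,\qquad q=\frac1{1+4\eta\rho}.$$

For $c\in\mathcal M$, define $y=Y(c)$ and $\mathcal C(c)$ by

$$y_{k+1}=y_k-\eta\big(g_k^{(1)}(y_k)+c_k\big),\qquad \mathcal C(c)_k=\bar g_k(y_k)-g_k^{(1)}(y_k).$$

Rule (3) becomes $c^r=\mathcal C(c^{r-1})$.

**Lemma 1.** *Assume A1–A3 and $\eta L<1$, and let $\kappa=\eta L/(1-\eta L)$. Then $\mathcal C$ maps $\mathcal M$ into itself, and for all $c,c'\in\mathcal M$,*

$$\|\mathcal C(c)\|_q^2\le W\sigma^2,\qquad \|\mathcal C(c)-\mathcal C(c')\|_q^2\le\kappa\,\|c-c'\|_q^2.$$

*Proof.* By induction, $y_k$ is $\mathcal F_k$-measurable. Assumption A3 gives the first bound. By A2, the $M$ vectors $\bar g_k(y_k)-g_k^{(m)}(y_k)$ have equal conditional means. They sum to zero, so these means vanish and $\mathcal C(c)\in\mathcal M$.

For any loss $f$, let $e=x-x'$ and $u=\nabla f(x)-\nabla f(x')$. The function $f+\frac\rho2\|\cdot\|^2$ is convex and $(L+\rho)$-smooth, so cocoercivity gives

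$$\|u+\rho e\|^2\le(L+\rho)\langle u+\rho e,e\rangle.$$

Equivalently, $\|u\|^2\le(L-\rho)\langle u,e\rangle+L\rho\|e\|^2$. Since $-\langle u,e\rangle\le L\|e\|^2$, we obtain

$$\|u\|^2\le L\langle u,e\rangle+2L\rho\|e\|^2.\tag{6}$$

Now let $y'=Y(c')$, and put

$$e_k=y_k-y'_k,\qquad \Delta_k=c_k-c_k',\qquad u_k^{(m)}=g_k^{(m)}(y_k)-g_k^{(m)}(y_k').$$

Then $e_0=0$ and $e_{k+1}=e_k-\eta(u_k^{(1)}+\Delta_k)$. All these variables are square-integrable by smoothness. Since $e_k$ is $\mathcal F_k$-measurable, $\mathbb E\langle e_k,\Delta_k\rangle=0$. Expand the square, then use (6) and $\|u+\Delta\|^2\le2\|u\|^2+2\|\Delta\|^2$:

$$\mathbb E\|e_{k+1}\|^2\le q^{-1}\,\mathbb E\|e_k\|^2-2\eta^2\Big(\kappa^{-1}\,\mathbb E\|u_k^{(1)}\|^2-\mathbb E\|\Delta_k\|^2\Big).$$

Multiply by $q^{k+1}$ and sum over $k$. The terms in $e_k$ telescope, which gives $\|u^{(1)}\|_q^2\le\kappa\|\Delta\|_q^2$.

Finally, $\mathcal C(c)_k-\mathcal C(c')_k=\bar u_k-u_k^{(1)}$, where $\bar u_k$ is the mean over workers. By exchangeability,

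$$\mathbb E\|\bar u_k-u_k^{(1)}\|^2=\frac1M\sum_m\mathbb E\|\bar u_k-u_k^{(m)}\|^2\le\frac1M\sum_m\mathbb E\|u_k^{(m)}\|^2=\mathbb E\|u_k^{(1)}\|^2.$$

This proves the second bound. ∎

### B. Proof of Theorem 1

Every accepted path satisfies (2), by (4).

Within a window, define $c^r$ for all $r$, ignoring the stopping rule. Lemma 1 gives $\|c^r-c^{r-1}\|_q^2\le\kappa^{r-1}K\sigma^2$. By the choice of $W$,

$$q^{-(W-1)}\le e^{4\eta\rho(W-1)}\le\kappa^{-P}.$$

By the definition of $P$, we also have $K/\varepsilon^2=\kappa^{-(P-1)}$. If $N$ is the number of passes in the window, Markov's inequality yields

$$\Pr[N>r]\le\frac{\sum_k\mathbb E\|c_k^r-c_k^{r-1}\|^2}{\varepsilon^2\sigma^2}\le\kappa^{\,r-2P}.$$

Since $\kappa\le1/3$ and $P\ge1$, it follows that $\mathbb EN\le\lceil2P\rceil+(1-\kappa)^{-1}\le5P$.

The accepted endpoint depends only on losses up to the end of its window. The same argument therefore applies to the next window.

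There are at most $1+4\eta\rho K/(P\Lambda)$ windows, and their lengths sum to $K$. Each pass costs one exchange, and its time is twice the window length plus $2d$. Summing over windows proves both bounds. ∎

### C. Proof of Theorem 2

We first prove a lower bound for a problem about random tables, and then realize that problem by smooth i.i.d. losses.

**The table problem.** Let $\mathcal G$ be a finite rooted tree with root $o$. Each node $w\ne o$ has a parent $p(w)$ and a step $k(w)\in\{0,\dots,K-1\}$.

For an integer $Q$, a *code* is a vector in $\mathbb Z_{\ge0}^Q$ whose entries sum to $M$. Codes have norm at most $M$, and distinct codes are at distance at least $\sqrt2$. Write $\mathbf 1_i$ for the $i$-th basis vector.

A *sample* consists of independent uniformly random maps $\pi_w$ from codes to $\{1,\dots,Q\}$, one for each $w\ne o$. Worker $m$ holds an independent sample $\pi^{k,m}$ for every step $k$. Define

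$$v_o=M\mathbf 1_1,\qquad Z_m(w)=\pi_w^{k(w),m}(v_{p(w)}),\qquad v_w=\sum_{m=1}^M\mathbf 1_{Z_m(w)}.$$

A query to a sample names at most one code $v$ for each $w$, and returns the corresponding entries $\pi_w(v)$. Timing is as in Section II-B. Worker 1 must output every $v_w$. Let $t_m(w)$ be the first slot in which worker $m$ reads the entry defining $Z_m(w)$, or $\infty$ if it never does.

**Lemma 2.** *Let $Q\ge10|\mathcal G|^2M^2(T+1)$, and consider an algorithm with running time $T$. Outside an event of probability at most $1/10$, a correct output implies*

$$t_1(w)\le T,\qquad t_2(w)\le T-d,\qquad t_m(w)>t_{m'}(p(w))+d.\tag{7}$$

*The first two inequalities hold for all $w\ne o$. The third holds when also $p(w)\ne o$ and $m\ne m'$.*

*Proof.* Regard the output as naming codes in slot $T+1$. Fix $w\ne o$, workers $m$ and $m'$, and a slot $t\le T+1$. Consider the event that worker $m$ names $v_w$ in slot $t$ although

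$$t\le t_{m'}(w)+d\cdot\mathbb I[m\ne m'].\tag{8}$$

Condition on the algorithm's randomness and on all maps other than $\pi_w^{k(w),m'}$. This fixes $v_{p(w)}$. Condition also on the entries of this map at all other codes. Only $Z=Z_{m'}(w)$ remains random, and it is uniform.

Until $Z$ is read, the execution does not depend on it. Hence $t_{m'}(w)$ is fixed by the conditioning. If (8) holds, no information about $Z$ reaches worker $m$ before it acts in slot $t$, so the at most $|\mathcal G|$ codes that it names are fixed too. Different values of $Z$ give different codes $v_w$. The event therefore has probability at most $|\mathcal G|/Q$.

By a union bound, with probability at least $9/10$ no such event occurs. A correct output names every $v_w$, and worker $m$ names $v_{p(w)}$ in slot $t_m(w)$. These two facts give (7). ∎

The *word tree* of depth $J\le K$ consists of all strictly increasing words of length at most $J$ over $\{0,\dots,K-1\}$. Its root is the empty word. For any other word, $k(w)$ is the last letter, and $p(w)$ is obtained by deleting that letter.

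**Lemma 3.** *If (7) holds on a tree of depth $J\ge1$, then $T\ge Jd$. On the word tree with $K\ge4$, also $T\ge\frac K4\min\{J,d\}$.*

*Proof.* For the first claim, start with $T\ge t_2(w)+d$ at a deepest node. Follow its ancestors and apply the third inequality of (7), alternating between workers 2 and 1.

For the second claim, define

$$\varphi(w)=\big\lceil\max\{t_1(w),t_2(w)\}/d\big\rceil,\qquad \varphi(o)=0,\qquad B=\lceil T/d\rceil.$$

By (7), $\varphi$ takes values in $\{0,\dots,B\}$ and strictly increases from parent to child. For $w\ne o$, worker 1 or worker 2 queries its step-$k(w)$ sample during the $\varphi(w)$-th group of $d$ slots.

For $0\le j\le J$ and $0\le k\le K$, let $A_j(k)$ be the maximum of $\varphi$ over words of length at most $j$ whose letters are all less than $k$. This is nondecreasing in both $j$ and $k$. For each $j\ge1$, at least $K-B$ indices $k<K$ therefore satisfy $A_j(k+1)=A_j(k)$.

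For such a pair $(j,k)$, take a word $w$ attaining $A_{j-1}(k)$ and append the letter $k$. Then

$$A_{j-1}(k)<\varphi(wk)\le A_j(k+1)=A_j(k).$$

For fixed $k$, these intervals are disjoint as $j$ varies. Distinct pairs $(j,k)$ thus give distinct queries by workers 1 and 2, and so $2T\ge J(K-B)$.

If $B\le K/2$, then $T\ge JK/4$. Otherwise $T>d(K/2-1)\ge Kd/4$. ∎

**Smooth losses.** Replacing $f(x)$ by $\theta^2f(x/\theta)$ rescales $\sigma$ and all runs by $\theta$, and preserves $L$ and $\rho$. We may therefore assume $\sigma=1/\eta$, so the tolerance in (2) is $\varepsilon$.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|u\|\le1/4$ and to $0$ for $\|u\|\ge1/2$. We use the same profile in every dimension. For a map $\pi$ on codes, define

$$\Psi_\pi(u,u')=\sum_v\chi(u-v)\,\chi(u')\,\langle\mathbf 1_{\pi(v)},u'\rangle,\qquad \Xi(u)=\tfrac12\|u\|^2\chi(u).$$

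The summands of $\Psi_\pi$ have disjoint supports. Hence the values, gradient norms and Hessian operator norms of $\Psi_\pi$ and $\Xi$ are bounded by an absolute constant $C_0\ge1$.

The variable is $x=(z,y)$, with a scalar clock $z$ and a block $y_w\in\mathbb R^Q$ for each node. Initially $z=0$, $y_o=v_o$, and all other blocks are zero. Given parameters $\mu\ge0$ and $\lambda>0$, put $a=1-\eta\mu$ and $b=\eta\lambda/M$. Given a scale $s_w>0$, define

$$\psi_w(y)=-\lambda s_w^2\,\Psi_{\pi_w}\big(y_{p(w)}/s_w,\ y_w/s_w\big).$$

If $\|y_{p(w)}-s_wv\|\le s_w/4$ for a code $v$, and $\|y_w\|\le s_w/4$, then

$$\psi_w(y)=-\lambda s_w\langle\mathbf 1_{\pi_w(v)},y_w\rangle.\tag{9}$$

We use two instances.

*Instance A (convex).* Take the word tree of depth $J=\min\{K,\lfloor h/5\rfloor\}$, and write $|w|$ for the length of $w$. Set

$$\mu=\frac1{2\eta K},\qquad \lambda=\frac\mu{2C_0},\qquad s_w=b^{|w|-1}a^{k(w)-|w|+1},\qquad \phi_k=\sum_{w:\,k(w)=k}\psi_w.$$

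For large $K_0$, we have $K^{-3}\le b\le1/(4K)$ and $a^K\ge1/2$.

*Instance B (weakly convex).* This instance is used only when $X:=\eta\rho K/\log K\ge16C_0$. Set

$$\mu=0,\qquad \lambda=\frac\rho{2C_0},\qquad H=\Big\lceil\frac{6\log K}{\eta\lambda}\Big\rceil,\qquad J=\Big\lfloor\frac K{H+1}\Big\rfloor.$$

Since $H+1\le8\log K/(\eta\lambda)$, we have $J\ge X/(32C_0)$. Also $K^{-3}\le b<1$ and $(1+\eta\lambda)^H\ge K^3$. We can therefore choose $\lambda'\in(0,\lambda]$ with $(1+\eta\lambda')^H=1/b$.

The tree is the path $o,1,\dots,J$, with $k(j)=(j-1)(H+1)$ and $s_j=1$. Set $\phi_{k(j)}=\psi_j$. In the $H$ steps following $k(j)$, set

$$\phi_k(y)=-\lambda'(8M)^2\,\Xi\big(y_j/(8M)\big).$$

This equals $-\lambda'\|y_j\|^2/2$ when $\|y_j\|\le2M$. All remaining $\phi_k$ are zero.

In both instances, take a large number $V$ and let $z_0=0$ and $z_{k+1}=az_k+\eta V$. The loss of a sample is

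$$f(z,y)=\frac\mu2\|x\|^2-Vz+\sum_{k=0}^{K-1}\chi\Big(\frac{4(z-z_k)}{\eta V}\Big)\phi_k(y).\tag{10}$$

The same formula is used at every step and on every worker, so the losses are i.i.d.

**Lemma 4.** *For sufficiently large $V$, both instances satisfy A1 and have gradient variance at most $\sigma^2$. One table query suffices to answer a query to (10). The last point of any $\varepsilon$-run determines all codes $v_w$.*

*Proof.* *Curvature.* We have $z_{k+1}-z_k=a^k\eta V\ge\eta V/2$, so the clock cutoffs in (10) have disjoint supports. The terms within one $\phi_k$ act on disjoint sets of blocks, and hence $\|\nabla^2\phi_k\|\le C_0\lambda$.

Each $\phi_k$ and its gradient are bounded uniformly over samples. All first and second derivatives of the sum in (10) that involve $z$ therefore tend uniformly to zero as $V\to\infty$. For large $V$,

$$(\mu-2C_0\lambda)I\preceq\nabla^2f\preceq(\mu+2C_0\lambda)I.$$

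In Instance A the spectrum lies in $[0,1/(\eta K)]\subseteq[0,L]$. In Instance B it lies in $[-\rho,\rho]$. Thus A1 holds.

*Variance.* Only the terms $\psi_w$ depend on the sample. For each $k$, their sum has squared gradient norm at most $C_0^2\lambda^2\sum_{k(w)=k}s_w^2$. The sum of squared scales is at most $\sum_{j\ge0}(Kb^2)^j\le2$ in Instance A, and at most $1$ in Instance B. For large $V$, the sample-dependent part of $\nabla f$ consequently has norm at most $2C_0\lambda\le L\le1/\eta=\sigma$.

*Queries.* For each $w$, at most one code lies within distance $1/2$ of $y_{p(w)}/s_w$. The value and gradient of (10) depend on the sample only through the entries at those codes.

*The exact run.* By induction, the clock of (1) equals $z_k$ at time $k$, so only $\phi_k$ is active. At time $k(w)$, the parent block equals $s_wv_{p(w)}$ and $y_w=0$. By (9), this step writes $bs_wv_w$ into block $w$.

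In Instance A, the block then equals $b^{|w|}a^{k-|w|}v_w$ at every time $k>k(w)$, and the root block equals $a^kv_o$. In Instance B, the next $H$ steps enlarge the block from $bv_w$ to $v_w$, where it remains. In both cases the block has the scale required by its children, which completes the induction.

*Perturbed runs.* Let $r_0=b^J/8$ in Instance A and $r_0=1/4$ in Instance B. Take $V\ge4/\eta$. Within distance $r_0$ of $x_k$, every cutoff that is active at $x_k$ equals $1$, and all other terms of the sum in (10) vanish. The step map is affine on this ball.

Its linear part is $aI$ in Instance A. In Instance B it is the identity, except for a factor $1+\eta\lambda'$ on a block being enlarged. Products of consecutive linear parts therefore have norm at most $\Gamma$, where $\Gamma=1$ in A and $\Gamma=1/b$ in B.

For $K\ge8$ and $h\ge5$, we have $K\Gamma\varepsilon\le r_0$ in both cases:

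$$\text{A: }\ K^{1-h}\le K^{-3J}/8\le b^J/8,\qquad\qquad \text{B: }\ K^{1-h}/b\le K^{4-h}\le1/4.$$

Induction now shows that every $\varepsilon$-run satisfies $\|\hat x_k-x_k\|\le k\Gamma\varepsilon\le r_0$. At time $K$, block $w$ of the exact run is $v_w$ times a known scale of at least $4r_0$. Dividing the corresponding block of $\hat x_K$ by this scale and rounding to the nearest code recovers $v_w$. ∎

**Completion of the proof.** Choose $Q$ as in Lemma 2 for $T=\lfloor T^\star/C\rfloor$. By Lemma 4, an algorithm that produces an $\varepsilon$-run solves the table problem in the same time. If it succeeds with probability greater than $1/10$, then (7) holds on some outcome, and Lemma 3 applies.

On Instance A, either $J=K$ or $J\ge h/10$. If $J=K$ or $d\le J$, Lemma 3 gives $T\ge Kd/4$. Otherwise it gives $T\ge\max\{JK/4,Jd\}\ge J(K+d)/5$. In all cases,

$$T\ge\tfrac1{50}\min\{Kd,\ h(K+d)\}.\tag{11}$$

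If $X<16C_0$, then $dX\le16C_0\,h(K+d)$, so the right side of (11) is already a constant fraction of $T^\star$. If $X\ge16C_0$, Instance B gives $T\ge dX/(32C_0)$, and the larger of this bound and (11) is a constant fraction of $T^\star$.

Choose the instance with the larger bound. For a sufficiently large absolute constant $C$, that bound contradicts $T\le T^\star/C$. ∎

### D. Proof of Theorem 3

*Time.* The local sweeps take $(R+1)K/\tau$ slots. The evaluations for averaging take at most $((R-1)\tau_0+\tau)K/\tau$ slots. Since $\tau_0\le\tau\sqrt\nu+1$, the total is at most $K(1+R\sqrt\nu+2R/\tau)$.

There are at most $1+4\eta\rho K$ windows, each with $2R$ collectives. Together the collectives carry $2RK/\tau$ vectors. Adding their cost gives the time bound.

*Residual.* Consider a window of $W$ blocks, and use the notation of Appendix A with blocks as steps and with step size $\gamma$. Let $\mathcal C_0$ and $\mathcal C_1$ be the correction maps that average $M\tau_0$ and $M\tau$ losses per block, respectively.

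Both sets of losses contain the one used in the local sweep. Lemma 1 therefore applies to both maps, with the same map $Y$ and with contraction factor $\nu$.

The algorithm computes $c^r=\mathcal C_0(c^{r-1})$ for $r<R$, then $c^R=\mathcal C_1(c^{R-1})$, and outputs $Y(c^R)$. Its residual is

$$\zeta=c^R-\mathcal C_1(c^R)=\mathcal C_1(c^{R-1})-\mathcal C_1(c^R).$$

This belongs to $\mathcal M$, so it has conditional mean zero. By Lemma 1 and the choice of $R$,

$$\|\mathcal C_0(c^{R-1})-c^{R-1}\|_q^2\le\nu^{R-1}W\sigma^2\le\frac{W\sigma^2}{M\tau}.$$

The two maps use nested averages of conditionally independent gradients at the same point. Hence

$$\|\mathcal C_1(c^{R-1})-\mathcal C_0(c^{R-1})\|_q^2\le W\sigma^2\Big(\frac1{M\tau_0}-\frac1{M\tau}\Big).$$

Combining these bounds gives

$$\|\zeta\|_q^2\le\nu\,\|c^R-c^{R-1}\|_q^2\le\frac{2\nu W\sigma^2}{M\tau_0}\le2\sqrt\nu\,\frac{W\sigma^2}{M\tau}.$$

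The choice of window ensures $q^{-(W-1)}\le e<3$. Removing the weights and summing over windows proves the bound on $\zeta$.

*Gradient norm.* Put $n_j=G_j(\hat x_j)-\nabla F(\hat x_j)$. Both $n_j$ and $\zeta_j$ have mean zero given the earlier blocks, and $\mathbb E\|n_j\|^2\le\sigma^2/(M\tau)$. Smoothness of $F$ gives

$$\mathbb EF(\hat x_{j+1})\le\mathbb EF(\hat x_j)-\gamma\Big(1-\frac{\gamma L}2\Big)\mathbb E\|\nabla F(\hat x_j)\|^2+\frac{\gamma^2L}2\,\mathbb E\|n_j+\zeta_j\|^2.$$

By Minkowski's inequality, the average of $\mathbb E\|n_j+\zeta_j\|^2$ over $j$ is at most $(1+3\nu^{1/4})^2\sigma^2/(M\tau)$. Sum over the $K/\tau$ blocks, use $F\ge F_{\inf}$, and divide by $\eta K(1-\gamma L/2)$. This gives the last claim. ∎
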